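# 2D-RoPE Can Overfit the Training Length: The Norm Decides Whether Copying Generalizes

Claude

*Autonomous unpublished manuscript*

## Abstract

While 2D-RoPE turns copying into retrieval at a fixed offset, we show that this alone does not make a trained model generalize in length. Wen et al. (2026) proved length generalization for global minimizers of a one-layer model under an $\ell_\infty$ constraint. We ask what happens under other norms. Under the Euclidean norm, with trained or sufficiently dense frequencies, every global minimizer learns a nearly *periodic* attention pattern whose period is set by the training length $L$. It fits all training data, makes errors at length about $2L$, and has per-token accuracy at most $1/2+O(1/\sqrt N)$ at length $NL$. We prove this for unrestricted queries and keys when the loss omits the first and last token, and for token-independent attention with the full loss. In contrast, for every fixed $2<p<\infty$ and random frequencies, the $\ell_p$ minimizers of the unrestricted problem generalize from a constant training length to lengths exponential in the head dimension.

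## 1 Introduction

Wen et al. (2026) showed that frontier language models often fail to copy a string, and proposed 2D-RoPE as a remedy. Each token receives a row and a column, so the next token to be copied lies directly above the query. They proved that global minimizers of a one-layer model of dimension $d$, trained on lengths up to $L$, copy up to length $L^{\sqrt d/2}$.

Their theorem has two ingredients: the positional encoding and an $\ell_\infty$ constraint on the parameters. This raises a question. *Is length generalization a property of 2D-RoPE, or does it depend on the norm?*

**Understanding the Role of the Norm.** Training asks attention to distinguish about $L$ consecutive columns. The cheapest way to do this in Euclidean norm is to place them at the vertices of a regular simplex. But RoPE obtains each column from the previous one by the same rotation, and a rotation that walks through a regular simplex must return to its first vertex. The first unseen offset therefore looks like offset zero. We call this *aliasing*.

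**From Geometry to Actual Errors.** This picture describes a limiting tie in a simplified model. In the actual model, queries and keys depend on tokens, the values share the norm budget, and a bounded correction to the scores could break the tie in favor of the correct token. We control these effects at finite norm. Our contributions are as follows.

- We prove that Euclidean minimizers alias, and that their accuracy falls to near chance at a constant multiple of the training length. With trained frequencies, no increase in width or norm budget prevents this (Section 3).
- We prove that every fixed exponent $2<p<\infty$ gives length generalization on the same data. With the same random frequencies, $\ell_2$ minimizers err at length $2L-1$ while $\ell_p$ minimizers are correct up to length $e^{d/40}$ (Section 4).

## 2 Related Works

**Norms and Margins.** Regularization paths approach max-margin solutions in homogeneous networks (Wei et al., 2019) and in simplified attention (Tarzanagh et al., 2023). Euclidean bias favors Fourier sparsity in linear convolutional networks (Gunasekar et al., 2018) and low rank in attention (Kobayashi et al., 2024). Morwani et al. (2024) identify max-margin Fourier features in modular arithmetic by averaging margins against dual weights, a method we also use. Their task has a period built in, whereas copying has none. The optimality of the simplex is classical (Rankin, 1955) and also underlies neural collapse (Papyan et al., 2020). AdamW is associated with an $\ell_\infty$ constraint (Xie and Li, 2024), so our negative results concern Euclidean regularization and not AdamW.

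**Length Generalization.** Singh et al. (2026) explain fixed-offset retrieval with RoPE by assuming an aligned query–key component, and attribute the loss of accuracy to dilution of attention. Han et al. (2026) distinguish the existence of a generalizing positional kernel from its selection by training. Neither paper determines the norm-constrained minimizers. Wu et al. (2026) relate frequency usage to the positional scale of the data. Empirically, weight decay can hinder extrapolation (Vasylenko et al., 2026), and learned RoPE frequencies can acquire a period tied to the training length (Karypis et al., 2026). Those experiments lie outside our model.

**Comparison with Wen et al. (2026).** We use their architecture, their zero values for delimiters, a variant of their attention margin, and their strategy of comparing a minimizer with an explicit competitor. Their guarantee treats $p=\infty$, includes the first token, and assumes $L>d^4$ and $d>\log^3L$, so the length it certifies is at most $\exp(d^{5/6}/2)$. We treat finite $p$, with $L$ independent of $d$. To our knowledge, ours is the first proof that changing only the norm moves the minimizers of a rotary attention model from failure at length $O(L)$ to exponential length generalization.

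## 3 Euclidean Minimizers Fail to Copy

### 3.1 Setup

**Binary Copy.** For a binary string $s$ and a position $i$, the model reads
$$(\mathtt A_1,\dots,\mathtt A_a,\ s,\ \mathtt B_1,\dots,\mathtt B_{a+2},\ s_1,\dots,s_{i-1})$$
and predicts $s_i$. The delimiters $\mathtt A_j,\mathtt B_j$ are distinct, $a$ is fixed, and $\mathtt B_1$ is the only line break. The last token is the query. Relative to it, the source token $s_j$ has (column, row) offset $(j-i,1)$, and the copied token $s_j$ has offset $(j-i+1,0)$. The *target* is the position at offset $(0,1)$. For a bit $b$, write $\bar b=1-b$.

**2D-RoPE Architecture.** Let $m=d/4$ and identify each rotation plane with $\mathbb C$. Embeddings are one-hot, so each token $c$ has its own column vectors $q_c,k_c\in\mathbb C^m$ and row vectors $q'_c,k'_c\in\mathbb C^m$. Together these form the *head* $(Q,K)$. Put
$$U=\operatorname{diag}(e^{\mathrm i\beta_j}),\qquad U'=\operatorname{diag}(e^{\mathrm i\beta'_j}),\qquad \langle x,y\rangle=\operatorname{Re}\,x^*y.$$
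The score from query token $c$ to token $b$ at offset $(t,r)$ is
$$S_{cb}(t,r)=f_{cb}(t)+g_{cb}(r),\qquad f_{cb}(t)=\langle q_c,U^tk_b\rangle,\qquad g_{cb}(r)=\langle q'_c,(U')^rk'_b\rangle.$$

Delimiters have value zero. Each bit $b$ has a trainable value in $\mathbb R^2$, and $v_b$ denotes its $b$-th entry minus its other entry. Let $A_b$ be the total softmax weight on positions holding $b$. If $s_i=b$, the logit gap is $x=v_bA_b-v_{\bar b}A_{\bar b}$. The prediction is correct if $x>0$, and the loss is $\ell(x)=\log(1+e^{-x})$.

**Population Loss.** Draw a length $n\le L$ from a distribution $\pi$ with $\pi_L>0$, and then a uniform $s\in\{0,1\}^n$.

- Under $\mathcal D_{\rm all}$, the position $i$ is uniform on $\{1,\dots,n\}$. This is the loss of Wen et al.
- Under $\mathcal D_{\rm int}$, we have $n\ge3$ and $i$ is uniform on $\{2,\dots,n-1\}$.

A *$(p,M)$-minimizer* is a global minimizer of the expected loss subject to $\|\theta\|_p\le M$. Here $\theta$ lists all real entries of the queries, keys and values.

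**Frequencies.** Call the frequencies *$\eta$-dense* if every arc of length $\eta$ contains some $\beta_j$ and some $\beta'_j$. Independent uniform frequencies, as in Wen et al., are $\eta$-dense for $\eta=O(\log d/d)$ with probability at least $1-1/d$, by a union bound over arcs. We also consider *trained* frequencies, which are optimized along with $\theta$ at no cost.

### 3.2 Every Minimizer Aliases

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for each integer $N\ge2$, there is an $L_0$ with the following property. For every $L\ge L_0$ and every $\pi$, there are $M_0,c_0>0$ such that the conclusions below hold whenever $M\ge M_0$ and either*

- *the frequencies are fixed and $\eta$-dense, with $\eta^2\log M\le c_0$; or*
- *the frequencies are trained and $d\ge12L$.*

*With $P=L-1$, every $(2,M)$-minimizer on $\mathcal D_{\rm int}$ satisfies:*

1. *It is correct on every training pair $(s,i)$.*
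2. *On a uniform string of length $2P+1$, it errs at the middle position with probability at least $1/8$.*
3. *On a uniform string of length $NL$ and a uniform position $i\ge2$, it is correct with probability at most $1/2+C_0/\sqrt N$.*

These errors occur even though the model is given the correct output prefix. For random frequencies, the theorem covers all radii $M_0\le M\le\exp(cd^2/\log^2d)$, with $c>0$ independent of $d$.

The failure also occurs when every position is scored and attention is purely positional. Call a head *tied* if $0$, $1$ and $\mathtt B_{a+2}$ have the same query, and $0$ and $1$ have the same key. The explicit 2D-RoPE constructions of Wen et al. are tied.

**Theorem 3.2.** *For minimization over tied heads on $\mathcal D_{\rm all}$, Theorem 3.1 holds with $P=L$ and $L_0=3$.*

### 3.3 Why Does a Period Appear?

In both theorems, the source offsets that compete with the target in training are exactly $1\le|t|<P$. Sums over $t$ will always have this range. Define
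$$\mu_t=\frac{P-|t|}{P(P-1)},\qquad \lambda=\frac P{P-1},\qquad F(z)=\frac{|1+z+\dots+z^{P-1}|^2}{P(P-1)}.$$
Then $\sum_t\mu_t=1$ and $\mu_{\pm1}=1/P$. Expanding the square gives Fejér's identity: for $|z|=1$,
$$1-\sum_t\mu_tz^t=\lambda-F(z),\qquad \frac{|z^P-1|^2}{4P^2}\le F(z)\le\lambda.\tag{1}$$
Thus a frequency $\beta$ buys at most $\lambda-F(e^{\mathrm i\beta})$ units of average margin per unit of amplitude. The squared Euclidean norm charges linearly for amplitude, so it favors only the best frequencies, which are $P$-th roots of unity.

**Proof Sketch.** We first show that a minimizer nearly minimizes the attention leaked to incorrect tokens (Appendix A). We then rule out heads that answer from a position other than the target (Appendix B). Finally, we bound the logarithm of the leak from below using (1), and match this bound with a construction up to an error small compared with $P^{-2}$ (Appendix C). This precision makes $\|(U^P-1)q_c\|$ and $\|(U^P-1)k_b\|$ small in absolute terms, although the vectors themselves diverge.

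## 4 Every Larger Exponent Provably Length-Generalizes

For $p>2$, the cost of amplitude is strictly convex. Spreading it across all frequencies then saves a constant factor, while choosing the best frequencies gains only a factor $1+O(1/L)$.

**Theorem 4.1.** *Fix $2<p<\infty$, $L\ge L_0(p)$ and $\pi$. There are $M_0,d_0,c>0$ such that the following holds for $d\ge d_0$, with probability at least $1-e^{-cd}$ over independent uniform frequencies. For every $M\ge M_0$, every $(p,M)$-minimizer on $\mathcal D_{\rm int}$ is correct on all pairs with*
$$2\le i\le|s|\le\min\{M^{1/4},e^{d/40}\}.$$

The first token is excluded because $\mathcal D_{\rm int}$ does not train its query. The proof is in Appendix B. Together with Theorem 3.1, this gives the separation.

**Corollary 4.2.** *Fix $2<p<\infty$, a sufficiently large $L$, and $\pi$. Train on $\mathcal D_{\rm int}$ with independent uniform frequencies and $M=e^d$. With probability tending to one as $d\to\infty$, every $(2,M)$-minimizer errs at length $2L-1$, while every $(p,M)$-minimizer, given the first token, copies all strings of length at most $e^{d/40}$.*

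The Euclidean conclusion also holds at radius $e^{2d}$, and that ball contains the successful $\ell_p$ minimizers. So the failure comes from which solution the loss selects, and not from a lack of expressive power.

## 5 Conclusion

2D-RoPE makes a length-generalizing copy rule available, but the norm determines whether minimizers use it. In our settings, Euclidean minimizers learn to read the column only modulo a period set by the training length.

Three questions remain open. (i) We do not treat unrestricted heads on $\mathcal D_{\rm all}$. There the first-token query sees only positive source offsets, and our lower bound on the leak does not extend. (ii) Fixed geometric frequencies are not dense on the circle and are not covered. (iii) Our results describe global minimizers, and we do not analyze training dynamics.

## A Small Loss Implies Small Leak

**Conventions.** Fix $p,L,\pi,N$ and consider any sequence of minimizers with $M\to\infty$. The dimension and frequencies may vary along it. For $p=2$ with fixed frequencies, assume also that $\eta^2\log M\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence. A conclusion that eventually holds along every such sequence yields the thresholds $M_0,c_0$. Constants in $O_p(\cdot)$ depend only on $p$. When frequencies are trained, they count as part of the head.

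A position is *right* if it holds $s_i$ and *wrong* if it holds $\bar s_i$. Define the *leak* of a head by
$$\Lambda=\mathbb E[1-A_{s_i}+A_{\bar s_i}].$$
Let $\gamma$ be the minimum, over training pairs, of the largest right score minus the largest wrong score. A head has *target gap* $\hat\gamma$ if, on every training pair, the target beats all other positions, including delimiters, by at least $\hat\gamma$.

**Lemma A.1.** *Let $p\ge2$, and suppose an admissible head of norm $O(1)$ has target gap $1/2$. Then minimizers satisfy:*

1. *$v_0,v_1=\Theta(M)$, $v_0-v_1\to0$ and $M\Lambda\to0$.*
2. *$\Lambda\le(1+o(1))\hat\Lambda$ for the leak $\hat\Lambda$ of any admissible head of no larger norm.*
3. *Eventually $\gamma\ge\log M$. If an admissible head of no larger norm has target gap $\hat\gamma$, then $\gamma\ge\hat\gamma-O(1)$.*
4. *If $p=2$, then $\|(Q,K)\|_2^2=O(\log M)$.*

*Proof.* The values use at least $2^{1-p}(|v_0|^p+|v_1|^p)$ of the budget $M^p$, and this is attainable. With $v_*=2^{1-2/p}M$, convexity gives
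$$\bar v:=\tfrac12(v_0+v_1)\le v_*\bigl(1-\|(Q,K)\|_p^p/M^p\bigr)^{1/p}.\tag{2}$$
Scale the given head to target gap $3\log M$ and spend the remaining budget on equal values. Its leak is $O(M^{-3})$, so its loss is at most $e^{-v_*}(1+O(\log M/M))$.

There are finitely many training pairs, each of fixed positive probability. A minimizer therefore has logit gap $x\ge v_*-O(1)$ on every one of them. Constant strings give $v_0,v_1\ge v_*-O(1)$. Since $\ell(x)=e^{-x}(1-O(e^{-x}))$, writing $b=s_i$ gives
$$\mathbb E\exp\bigl[v_*-v_b+v_b(1-A_b)+v_{\bar b}A_{\bar b}\bigr]\le1+O(\log M/M).$$
The left side is at least $e^{v_*-\bar v}\cosh((v_0-v_1)/2)$. Hence $v_*-\bar v=O(\log M/M)$ and $v_0-v_1\to0$. Part 4 follows from (2). Jensen's inequality in the same display gives $M\Lambda\to0$, proving part 1.

Now keep the values fixed. For any head with $\hat\Lambda\le\Lambda$, including the minimizer's own, the mean value theorem shows that the loss is
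$$\tfrac12\bigl(\ell(v_0)+\ell(v_1)\bigr)+(1+o(1))\,v_*e^{-v_*}\hat\Lambda.$$
Minimality proves part 2.

Since $A_{s_i}\to1$, some right position has weight at least $1/(4L)$ on each training pair. Thus $e^{-\gamma}=O(\Lambda)$. A head with target gap $\hat\gamma$ has leak $O(e^{-\hat\gamma})$. Part 3 now follows from parts 1 and 2. ∎

## B Minimizers Are Nearly Position-Based

In this appendix the data are $\mathcal D_{\rm int}$, with $P=L-1$ and $\kappa=p/2\ge1$.

### B.1 A Reference Head

For each of the $8m$ real entries $x$ of $q_0,q_1,k_0,k_1$, put $y=2mx^2$. Define
$$C=(\operatorname{mean}y^\kappa)^{1/\kappa},\qquad C_2=\operatorname{mean}y=\tfrac14\sum_{c\in\{0,1\}}(\|q_c\|^2+\|k_c\|^2)\le C.$$
Define $D$ like $C$, using the row vectors. The eight vectors contribute $4^\kappa(8m)^{1-\kappa}(C^\kappa+D^\kappa)$ to $\|\theta\|_p^p$.

Let $\chi$ be the largest row gap $g(1)-g(0)$ of an admissible row part with $q'_0=q'_1$, $k'_0=k'_1$ and $D=1$. For a general head put $\rho_c=g_{cc}(1)-g_{cc}(0)$. Applying the definition to each pair $(q'_c,k'_c)$, and then the power mean inequality, gives
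$$\tfrac12\bigl((\rho_0)_++(\rho_1)_+\bigr)\le\chi D.\tag{3}$$

A maximizer defining $\chi$ can be chosen with $g(1)\ge0$. In block $j$, write $\overline{q'_j}k'_je^{\mathrm i\beta'_j}=u+\mathrm iw$. The block contributes $u$ to $g(1)$, and $u(1-\cos\beta'_j)-w\sin\beta'_j$ to the gap. If $u<0$, the latter is at most $|q'_j||k'_j||\sin\beta'_j|$. Move the two vectors to perpendicular diagonals of $\mathbb R^2$, keeping their $\ell_p$ norms. Their Euclidean norms do not decrease. With suitable signs, the block now contributes zero to $g(0)$ and at least that bound to $g(1)$.

For small $\varepsilon>0$, call the frequencies *$\varepsilon$-good* if:

- **(G1)** Some admissible column part $q_0=q_1=k_0=k_1$ has $C=f(0)=1$ and $|f(t)|\le\varepsilon$ for $1\le|t|<P$.
- **(G2)** $\chi\ge\chi_p$, where $\chi_p>1$ is a constant depending only on $p$.

For $p=2$, both eventually hold in the cases of Theorem 3.1. For (G1), put entries $P^{-1/2}$ in $P$ blocks with frequencies near the multiples of $2\pi/P$. For (G2), a row frequency near $\pi$ gives $\chi\ge3/2$.

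For $p>2$ and uniform frequencies, both hold with probability $1-e^{-\Omega(d)}$, by Hoeffding's inequality. For (G1), take all entries equal to $(1+\mathrm i)/\sqrt{2m}$, so that $f(t)$ equals
$$\Phi(t):=\operatorname{mean}_j\cos(t\beta_j).$$
For (G2), take $q'=-k'$ with each block on a diagonal. Equality in Hölder's inequality gives $\chi\ge(\operatorname{mean}_j(1-\cos\beta'_j)^{\kappa^*})^{1/\kappa^*}$, where $\kappa^*=\kappa/(\kappa-1)$. Strict convexity gives $\mathbb E(1-\cos\beta')^{\kappa^*}>1$.

The *reference head* consists of the column part in (G1), the row maximizer scaled to $D=1/\chi$, and zero delimiter vectors. Its target score is at least $1$ and its row gap is $1$, so it has target gap $1-\varepsilon$. Its norm is $O(1)$, so Lemma A.1 applies.

### B.2 The Structure of Minimizers

Write $X_c=S_{cc}(0,1)$ and $Y_c=S_{c\bar c}(0,1)$ for the two possible target scores of query $c$. Put $q^\pm=(q_0\pm q_1)/2$, and similarly for $k,q',k'$.

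**Lemma B.1.** *Let $\varepsilon$ be small in terms of $p$, let $P\ge4/\varepsilon$, and let the frequencies be $\varepsilon$-good. Eventually:*

1. *On every training pair, the target beats every wrong position by at least $\gamma$.*
2. *$|X_c-Y_c|=O_p(\sqrt\varepsilon)\gamma$.*
3. *If $p>2$, then $|f_{cb}(t)-\gamma\Phi(t)|=O_p(\sqrt\varepsilon)\gamma$ for all bits $c,b$ and all $t\in\mathbb Z$.*

*Proof.* Scale the reference head to have the same $C^\kappa+D^\kappa$ as the minimizer, and apply Lemma A.1(3). After dividing all vectors by $\sqrt\gamma$, we have $\gamma=1$ and
$$C^\kappa+D^\kappa\le1+\chi^{-\kappa}+O_p(\varepsilon).\tag{4}$$

**Step 1: Constraints from two strings.** The source position at offset $-1$ always holds the query token. To avoid it, obtain $\tilde\mu$ from $\mu$ by moving the mass at $-1$ to $+1$. Put $T=1-\sum_t\tilde\mu_tU^t$. By (1), $T$ is within $4/P\le\varepsilon$ in operator norm of $T_0=1-F(U)/\lambda$, and $0\preceq T_0\preceq1$. Define
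$$x_c=\sum_t\tilde\mu_tS_{cc}(t,1),\qquad y_c=\sum_t\tilde\mu_tS_{c\bar c}(t,1),\qquad\Gamma_{cb}=\langle q_c,Tk_b\rangle.$$
Then $\Gamma_{cc}=X_c-x_c$ and $\Gamma_{c\bar c}=Y_c-y_c$.

Take the string of length $L$ that equals $c$ except at $i$, and the one that equals $\bar c$ except at $i-1$ and $i$. Letting $i$ vary, these give respectively
$$\begin{aligned}Y_c&\ge1+\max\{x_c,\ S_{cc}(-1,1),\ S_{cc}(0,0)\},\\ X_c^*&:=\max\{X_c,\ S_{cc}(-1,1),\ S_{cc}(0,0)\}\ge1+y_c.\end{aligned}$$
Call $c$ *direct* if $X_c^*=X_c$. Adding the two inequalities yields
$$\begin{cases}\Gamma_{cc}+\Gamma_{c\bar c}\ge2\ \text{ and }\ \Gamma_{c\bar c}+\rho_c\ge2,&c\text{ direct},\\ \Gamma_{c\bar c}\ge2,&\text{otherwise}.\end{cases}\tag{5}$$

**Step 2: Both queries are direct.** For a real $2\times2$ matrix $\Omega$ of operator norm at most $1$, Cauchy–Schwarz gives
$$\tfrac12\sum_{c,b}\Omega_{cb}\Gamma_{cb}\le(1+\varepsilon)C.$$
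The antidiagonal matrix, together with (3) and (5), gives $(1+\varepsilon)C+\chi D\ge2$. We also get a lower bound on $(1+\varepsilon)C$ alone:

- If both queries are direct, the matrix with all entries $1/2$ gives $1$.
- If neither is direct, the antidiagonal matrix gives $2$.
- If only $c=1$ is direct, $\Omega=\begin{pmatrix}0&3/4\\1/2&1/2\end{pmatrix}$ gives $5/4$. The remaining case is symmetric.

Using $u^\kappa\ge1+\kappa(u-1)$ at $u=C$ and $u=\chi D$, we obtain
$$C^\kappa+D^\kappa\ge1+\chi^{-\kappa}+\kappa(1-\chi^{-\kappa})(C-1)-O_p(\varepsilon).$$
By (4) and (G2), $C\le1+O_p(\varepsilon)$. Hence both queries are direct. The strings of Step 1 cover every offset at which a wrong token can occur in training, so part 1 follows.

**Step 3: Alignment.** By (5),
$$\begin{aligned}1\le\langle q^+,Tk^+\rangle&\le\tfrac14\|q^++k^+\|^2+O_p(\varepsilon)\\&=C_2-\tfrac12\|q^-\|^2-\tfrac12\|k^-\|^2-\tfrac14\|q^+-k^+\|^2+O_p(\varepsilon).\end{aligned}$$
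Thus $C_2=1+O_p(\varepsilon)$, and the four column vectors lie within $O_p(\sqrt\varepsilon)$ of one another. In particular $\Gamma_{cb}\le1+O_p(\sqrt\varepsilon)$. Step 1 gives $X_c-Y_c\le\Gamma_{cc}-1$ and $Y_c-X_c\le\Gamma_{c\bar c}-1$, which proves part 2.

If $\kappa>1$, the function $y^\kappa-1-\kappa(y-1)$ on $y\ge0$ is at least a positive constant times $\min\{|y-1|,|y-1|^2\}$. Its mean over the entries is $O_p(\varepsilon)$, so $\operatorname{mean}|y-1|=O_p(\sqrt\varepsilon)$. Therefore
$$\sum_j\bigl||q_{c,j}|^2-1/m\bigr|=O_p(\sqrt\varepsilon).$$
Since $f_{cb}(t)=\sum_j|q_{c,j}|^2\cos(t\beta_j)+O_p(\sqrt\varepsilon)$ for every $t$, part 3 follows. ∎

### B.3 Proof of Theorem 4.1

Fix $\varepsilon$ small in terms of $p$, and take $L\ge1+4/\varepsilon$. For $t\ne0$, Hoeffding's inequality gives $\Pr[\Phi(t)>1/2]\le e^{-m/8}$. So with probability $1-e^{-\Omega(d)}$, the frequencies are $\varepsilon$-good, $|\Phi(1)|\le\varepsilon$, and $\Phi(t)\le1/2$ for all $1\le|t|\le e^{m/10}=e^{d/40}$.

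Consider a test pair with query $c$ and target $b$, and a wrong position at offset $(t,r)$. If $t=0$, this position is the query itself, and it is at least $\gamma$ below the target by Lemma B.1(1).

Otherwise, compare it with the offset $(1,1)$ or $(-1,0)$ in the same row. That offset holds $\bar b$ in some training pair with the same $c,b$. By parts 1 and 3 of Lemma B.1, the wrong position is below the target by at least
$$\gamma\bigl(1-\tfrac12-O_p(\sqrt\varepsilon)\bigr)\ge\gamma/3\ge\tfrac13\log M.$$
Hence $A_{\bar b}/A_b\le2|s|M^{-1/3}\to0$. Since $v_0/v_1\to1$, the prediction is correct. ∎

## C Euclidean Minimizers Are Nearly Periodic

Now let $p=2$. We write $o_P(1)$ for a quantity that depends only on $P$ and tends to zero as $P\to\infty$. Put
$$B=\|q^-\|^2+\|k^-\|^2+\|q'^-\|^2+\|k'^-\|^2.$$

**Proposition C.1.** *For each $0<\zeta\le1$ there is an $L_0$ such that, for $L\ge L_0$, the minimizers of Theorem 3.1 eventually satisfy:*

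1. *On every training pair, the target beats every other binary position by at least $\gamma/2$.*
2. *$B\le\zeta$, and $\|(U^P-1)x\|^2\le\zeta$ for $x\in\{q_0,q_1,k_0,k_1\}$.*

For part 1, apply Lemma B.1 with a small absolute $\varepsilon$, so that $|X_c-Y_c|\le\gamma/2$. Wrong positions are covered by Lemma B.1(1). Any other right position becomes wrong when $s_i$ is flipped, and this flip changes only the target score. This proves part 1. The next two subsections prove part 2.

### C.1 A Lower Bound on the Leak

Let $R=\frac14\|(Q,K)\|_2^2$. Scores are $O(R)$, so Lemma A.1 gives $R=\Theta(\log M)$. The probability that source offset $t$ lies inside the string is
$$w_t=\sum_n\pi_n\frac{(n-1-|t|)_+}{n-2}=w_{-t}>0.$$

Put $f^\pm(t)=\langle q^\pm,U^tk^\pm\rangle$, and define $g^\pm$ likewise. Average the margins $X_c-S_{c\bar c}(t,1)$, $Y_c-S_{cc}(t,1)$ and $Y_c-S_{cc}(0,0)$ over $c\in\{0,1\}$. The results are respectively $\Delta_t^+$, $\Delta_t^-$ and $\Delta_*$, where
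$$\begin{aligned}\Delta_t^\pm&=f^+(0)-f^+(t)\pm\bigl[f^-(0)+f^-(t)+2g^-(1)\bigr],\\ \Delta_*&=g^+(1)-g^+(0)-2f^-(0)-g^-(1)-g^-(0).\end{aligned}$$

By part 1 and Lemma A.1, the target has attention weight $1-o(1)$. Also $\Lambda\ge2\,\mathbb EA_{\bar s_i}$. Keep only the wrong source positions and the query position, and apply Jensen's inequality over $c$. This gives $\Lambda\ge(1-o(1))\Psi$, where
$$\Psi=\sum_{t\ne-1}\frac{w_t}2\bigl(e^{-\Delta_t^+}+e^{-\Delta_t^-}\bigr)+w_{-1}e^{-\Delta_{-1}^-}+e^{-\Delta_*}.$$
Offset $-1$ is special because it always holds the query token.

Set
$$\nu=\frac\lambda2,\quad W=1+\nu,\quad\tau=\frac2P+P^{-3/2},\quad H_0=\sum_t\mu_t\log\frac{w_t}{\mu_t},\quad H=H_0-\nu\log\nu.$$
Give weight $\mu_t(1\pm\tau)/2$ to $\Delta_t^\pm$ for $t\ne-1$, weight $1/P$ to $\Delta_{-1}^-$, and weight $\nu$ to $\Delta_*$. These weights sum to $W$. Let $\mathcal M$ be the weighted sum of the margins. Since $\sum_\pm\frac{1\pm\tau}2\log(1\pm\tau)=(1+o_P(1))\tau^2/2$, the weighted AM–GM inequality gives
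$$W\log(\Psi/W)\ge H-\frac{2+o_P(1)}{P^2}-\mathcal M.\tag{6}$$

Collecting terms and using (1), we find
$$\begin{aligned}\mathcal M={}&\langle q^+,(\lambda-F(U))k^+\rangle+\langle q^-,(G(U)-\lambda)k^-\rangle\\&+\nu\langle q'^+,(U'-1)k'^+\rangle+\langle q'^-,((2\delta-\nu)U'-\nu)k'^-\rangle,\end{aligned}$$
where
$$\delta=\tau-\frac{1+\tau}P,\qquad G(z)=\tau\Bigl(1+\sum_t\mu_tz^t\Bigr)-\frac{1+\tau}P(1+z^{-1}).$$

Let $P$ be large. By (1), $\sum_t\mu_tz^t\ge-1/(P-1)$ on the unit circle. Hence $\operatorname{Re}G(z)\ge(1-o_P(1))P^{-3/2}$ and $|G(z)|\le7/P$, which imply $|G(z)-\lambda|\le\lambda-\frac12P^{-3/2}$. The operator in the last term has norm at most $\lambda-2\delta$, which obeys the same bound. The operator $\nu(U'-1)$ has norm at most $\lambda$.

The squared norms of the eight vectors in $\mathcal M$ sum to at most $2R$. Applying $|xy|\le(|x|^2+|y|^2)/2$ in each block therefore gives $\mathcal M\le\lambda R-\mathcal S$, where
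$$\mathcal S=\tfrac12\sum_jF(e^{\mathrm i\beta_j})\bigl(|q_j^+|^2+|k_j^+|^2\bigr)+\tfrac14P^{-3/2}B.$$
With (6), this gives
$$W\log(\Psi/W)\ge H-\lambda R-\frac{2+o_P(1)}{P^2}+\mathcal S.\tag{7}$$

### C.2 A Matching Construction

For large $\alpha$, apply Lemma D.1 with $y_t=H_0-\log(w_t/\mu_t)$. We obtain a nonnegative combination $f^+$ of $P-1$ cosines, of total amplitude $\alpha$, such that
$$f^+(0)-f^+(t)=\hat\gamma+\log(w_t/\mu_t)+O(1/\alpha),\qquad\hat\gamma:=\lambda\alpha-H_0.$$

Let $\xi=2/P$ and $h(t)=(1-|t|/\lceil\sqrt P\rceil)_+$. On $|t|<P$, the function $h$ is the normalized autocorrelation of an interval in $\mathbb Z_{2P}$. It is therefore a convex combination of $2P$ cosines. Set
$$f^-=-\xi h,\qquad g^+(1)=-g^+(0)=\tfrac12(\hat\gamma-\log\nu)-\xi,\qquad g^-=0.$$

Implement each cosine in its own block, with real query and key entries of equal absolute value. Use row frequency $\pi$ for $g^+$, and set the delimiter vectors to zero. The plus and minus vectors have disjoint supports, so the margins do not depend on $c$. Each block contributes its absolute amplitude to $\frac14\|(Q,K)\|_2^2$. Choose $\alpha=\Theta(R)$ so that the total is $R$. Then
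$$R=\alpha+\tfrac12(\hat\gamma-\log\nu),\qquad\text{so}\qquad\lambda R=W\hat\gamma+H.\tag{8}$$

With trained frequencies, this needs fewer than $3L\le m$ column blocks. With fixed frequencies, replace each required column frequency by two available ones within $O(\eta)$, one on each side, keeping all blocks distinct. Split the amplitude so that the mean frequency is unchanged. Use a row frequency within $\eta$ of $\pi$. The norm is unchanged, and Taylor's theorem shows that the training scores change by $O(R\eta^2)=o(1)$.

In this head, copied tokens other than the query lie $2\hat\gamma-O(1)$ below the target. Delimiters have score zero, while the target has score
$$\alpha+\hat\gamma/2-O(1)\ge\tfrac76\hat\gamma-O(1)\qquad(P\ge3).$$
Both kinds of position contribute $o(e^{-\hat\gamma})$ to the leak $\hat\Lambda$. Hence
$$\hat\Lambda\le(1+o(1))e^{-\hat\gamma}\Bigl[\sum_{t\ne-1}\mu_t\cosh\bigl(\xi(1+h(t))\bigr)+\frac1Pe^{-\xi(1+h(1))}+\nu\Bigr].$$
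We have $h(1)=1-o_P(1)$ and $\sum_t\mu_th(t)\le\lceil\sqrt P\rceil/P$. So the bracket equals
$$W+\frac{\xi^2}2-\frac{2\xi}P+\frac{o_P(1)}{P^2}=W-\frac{2+o_P(1)}{P^2}.$$

Lemma A.1(2) gives $\Psi\le(1+o(1))\hat\Lambda$. By (8),
$$W\log(\Psi/W)\le H-\lambda R-\frac{2+o_P(1)}{P^2}+o(1).$$
Comparing this with (7) gives $P^2\mathcal S\le o_P(1)+o(1)$. By (1),
$$\|(U^P-1)q^+\|^2+\|(U^P-1)k^+\|^2+B\le8P^2\mathcal S.$$
Since $q_c=q^+\pm q^-$ and $k_b=k^+\pm k^-$, Proposition C.1 follows. ∎

### C.3 Proof of Theorem 3.1

Part 1 follows from Lemma A.1(1). For the other parts, apply Proposition C.1 with $\zeta=1/N^2$.

**Only aliases matter.** Put $S^+(t,r)=f^+(t)+g^+(r)$. By Proposition C.1(2),
$$S_{cb}(t,r)=S^+(t,r)+O(\sqrt R),\qquad S^+(t+P,r)=S^+(t,r)+O(\sqrt R),$$
and $\sqrt R=o(\gamma)$. By Proposition C.1(1), the gaps $f^+(0)-f^+(t)$ for $1\le t<P$, and the gap $g^+(1)-g^+(0)$, are all at least $\gamma/2-o(\gamma)$.

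Consequently, on strings of bounded length, every binary position other than a source position $i+lP$ lies at least $\gamma/3$ below both $X_c$ and $Y_c$. These positions are negligible. Delimiters do not affect the sign of the logit gap.

**Aliases are as strong as the target.** For every integer $l$,
$$f_{cb}(lP)+f_{cb}(-lP)-2f_{cb}(0)=-\langle(U^{lP}-1)q_c,(U^{lP}-1)k_b\rangle\ge-l^2\zeta.$$
Fix the query $c$ and put $a_b(l)=v_b\exp S_{cb}(lP,1)$. By AM–GM,
$$a_b(l)+a_b(-l)\ge2e^{-1/2}a_b(0)>1.2\,a_b(0)\qquad(1\le l\le N).\tag{9}$$

**Part 2.** For each $c$, choose $b$ with $a_b(0)\le a_{\bar b}(0)$. Given $s_P=c$, with probability $1/8$ we have $s_{P+1}=b$ and $s_1=s_{2P+1}=\bar b$. By (9), the two wrong aliases then outweigh the target.

**Part 3.** Let $n=NL$ and $J=\lfloor\min\{i-1,n-i\}/P\rfloor\le N$. Suppose $J\ge1$, and condition on $c=s_{i-1}$. The signs $\sigma_l=(-1)^{s_{i+lP}}$ remain independent and uniform. Put $z_l=(a_0(l)+a_1(l))/2$. Up to a positive factor, the logit of $0$ minus the logit of $1$ is
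$$\sigma_0z_0+Z+o(z_0),\qquad Z=\text{const}+\sum_{l\ne0}\sigma_lz_l.$$

A correct prediction requires $\sigma_0Z>0$ or $|Z|\le1.4z_0$. The first event has probability at most $1/2$, because $Z$ is independent of $\sigma_0$. For the second, (9) shows that at least $J$ coefficients in $Z$ are at least $z_0/2$. Condition on the other signs, and cover $[-1.4z_0,1.4z_0]$ by three open intervals of length $z_0$. Lemma D.2 bounds the probability by $3/\sqrt J$.

Each value $J\in\{0,\dots,N\}$ occurs for at most $2P$ positions. Averaging over $i$, with the trivial bound when $J=0$, gives accuracy at most $1/2+C_0/\sqrt N$. ∎

### C.4 Proof of Theorem 3.2

Now $P=L\ge3$. The reference head, with its query also assigned to $\mathtt B_{a+2}$, is tied. So Lemma A.1 applies. Scores of binary positions have the form $f(t)+g(r)$. Strings in which the target is the only right position show that it beats all other binary positions by at least $\gamma$. Also $B=0$.

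As before, $\Lambda\ge(1-o(1))\Psi$, where now
$$\Psi=\sum_tw_te^{f(t)-f(0)}+w_*e^{g(0)-g(1)},\qquad w_t=\sum_n\pi_n\frac{(n-|t|)_+}n,\qquad w_*=\Pr[i\ge2].$$
The query is stored three times and the key twice, so put $R=\|(Q,K)\|_2^2/(2\sqrt6)$. Column block $j$ contributes
$$R_j=\frac{3|q_j|^2+2|k_j|^2}{2\sqrt6}\ge|q_j||k_j|,$$
and row blocks contribute likewise. Let $H=H_0+\nu\log(w_*/\nu)$, with $H_0$ computed from the new $w_t$. AM–GM with weights $\mu_t$ and $\nu$, followed by (1), gives
$$W\log(\Psi/W)\ge H-\lambda R+\sum_jF(e^{\mathrm i\beta_j})R_j.$$

Use the construction of Appendix C.2 with $\xi=0$, row gap $\hat\gamma+\log(w_*/\nu)$, and $3|q_j|^2=2|k_j|^2$ in every block. It satisfies $\lambda R=W\hat\gamma+H$ and $\hat\Lambda\le(1+o(1))We^{-\hat\gamma}$. By Lemma A.1(2), $\sum_jF(e^{\mathrm i\beta_j})R_j=o(1)$.

Hence, by (1), the conclusions of Proposition C.1 eventually hold for every $\zeta>0$ and every $L\ge3$. Appendix C.3 then applies unchanged. ∎

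## D Technical Lemmas

**Lemma D.1.** *Fix reals $y_1,\dots,y_{P-1}$ with $\sum_{t=1}^{P-1}(P-t)y_t=0$. For all large $\alpha$, there are frequencies $\omega_l$ and amplitudes $\alpha_l\ge0$ summing to $\alpha$ such that*
$$\sum_{l=1}^{P-1}\alpha_l\cos(t\omega_l)=-\frac\alpha{P-1}+y_t+O(1/\alpha)\qquad(1\le t<P).$$

*Proof.* On $\mathbb Z_P$, define $\phi(0)=\psi(0)=0$ and, for $1\le t<P$,
$$\phi(t)=\frac{(P-t)y_t+ty_{P-t}}P,\qquad\psi(t)=\frac{y_{P-t}-y_t}P.$$
Then $y_t=\phi(t)-t\psi(t)$. The function $\phi$ is even with mean zero, and $\psi$ is odd. So we can write
$$\phi(t)=\sum_{l=1}^{P-1}u_l\cos\frac{2\pi lt}P,\qquad\psi(t)=\sum_{l=1}^{P-1}\tilde u_l\sin\frac{2\pi lt}P,$$
where $\sum_lu_l=\phi(0)=0$. Take
$$\alpha_l=\frac\alpha{P-1}+u_l,\qquad\omega_l=\frac{2\pi l}P+\frac{(P-1)\tilde u_l}\alpha.$$
The claim follows from Taylor's theorem and $\sum_{l=1}^{P-1}\cos(2\pi lt/P)=-1$. ∎

**Lemma D.2** (Erdős, 1945). *Let $z_1,\dots,z_J$ be reals with $|z_l|\ge u>0$, and let $\sigma_l$ be independent uniform signs. Then $\sum_l\sigma_lz_l$ lies in any given open interval of length $2u$ with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}$.*
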